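# Identifiability in Log-Linear Model Classes: A Universal Parametric Bound for Independent Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A log-linear model, such as a Markov logic network, is often learned from observations on many different domains and then queried for properties that were never observed. We show that for independent observations one score function learns every log-linear model with $d$ weights so that the squared Hellinger errors, summed over all observations, are $O(d+\log(1/\delta))$ with probability $1-\delta$. The constant is absolute, and there are no conditions on features, weights or domains. The order $d$ is optimal, and maximum likelihood can fail to attain it. The result removes the logarithmic factor from the known general bounds for exponential families and canonical generalized linear models, and it extends to misspecification and structure learning. For finite observation spaces and $\sigma$-compact model classes we derive a necessary and sufficient condition for a countable space of Boolean queries to be consistently identifiable. For a single finite structure whose dependency graph has chromatic number $\chi$, we obtain the optimal order $\chi d$ for the summed errors of the single-variable conditionals.

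## 1 Introduction

Our starting point is a problem in statistical relational learning. A Markov logic network (MLN) [21] is fitted to structures over some domains and then used for inference on others. The distribution it defines can change drastically with the domain size [15, 18]. A weight that is well determined on one domain may have almost no effect on a second, and may act as a hard constraint on a third. Which answers of the learned model can be trusted?

Jaeger [14] posed this question for general combinations of a model class, a data space and a query space. He gave a sufficient condition for non-identifiability by certain score functions, and named stronger tools for *consistent identifiability* in probabilistic classes as the next goal. One obstacle to identification is obvious: two models that the data cannot tell apart may disagree on the query. In general this is not the only statistical obstacle, because a learner must exclude all wrong models at once. We show that for log-linear classes with independent observations, excluding them all at once costs no more than a constant times the number of weights.

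Existing theory does not give such a statement. Results on maximum likelihood in exponential families assume bounded features or a well-behaved Fisher information [4, 13], and some such assumption is needed (Example 3). The test-based estimators of Le Cam and Birgé [19, 6] depend on a Hellinger metric dimension, which the number of weights does not control.

The best general bounds we know of are for the $\rho$-estimators of Baraud, Birgé and Sart [2, 1]. For $n$ observations and $d$ weights, these have total squared Hellinger error of order
$$d\,(1+\log_+(n/d))$$
in an exponential family, and likewise in generalized linear models [3]. The proofs bound the Vapnik–Chervonenkis (VC) dimension of the densities. This is the source of the logarithm, and it does not work when every observation has its own arbitrary partition function: the VC dimension can then be $n$ even for $d=2$ (Example 4). The logarithm also matters for identifiability, since the information separating two models can diverge arbitrarily slowly.

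We use the estimator of [1] and give a new analysis of it. We prove an error bound of order $d$ for all log-linear classes with independent observations, with an absolute constant (Theorem 1). In particular, every $d$-dimensional exponential family can be learned from $n$ i.i.d. observations with squared Hellinger error $O(d/n)$. The proof has two new steps. The first is an inequality that eliminates the partition functions. The second is a localized complexity bound, free of logarithms, for saturated linear functions.

Section 2 introduces the model classes and the score, and Section 3 proves the error bound. Section 4 characterizes the identifiable query spaces over finite observation spaces. Section 5 gives two results for learning from one structure with dependent parts. All results are statistical; we make no claims about computational efficiency.

## 2 Learning Log-Linear Models by Score Maximization

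The data $D_n=(X_1,\ldots,X_n)$ consists of independent observations, where $X_i$ takes values in a space $\mathcal X_i$ with a nonzero $\sigma$-finite measure $\mu_i$. We fix a countable set of *features*. A feature $f$ specifies a measurable function $f_i:\mathcal X_i\to\mathbb R$ for each $i$.

**Definition 1.** *A* log-linear model *$M=(F,w)$ consists of a finite nonempty set $F$ of features and weights $w\in\mathbb R^F$. With $T_i=(f_i)_{f\in F}$, it defines the distribution $P_{i,M}$ with $\mu_i$-density*
$$p_{i,M}(x)=e^{w\cdot T_i(x)}/Z_i(w),$$
*where the normalizing constants $Z_i(w)$ must be finite. A* log-linear class *$\mathcal M$ is any nonempty set of such models. It comes with a* size *$|M|=L(F)\ge\#F$ such that $\sum_F e^{-L(F)}\le1$, the sum being over the feature sets that occur in $\mathcal M$.*

When all models share one set of $d$ features, we take $|M|=d$ and identify $M$ with $w$. Different models may define the same distributions.

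*Example 1.* (a) I.i.d. samples from any subset of an exponential family are covered. This includes Bayesian networks over finite variables with a fixed graph and positive parameters.

(b) Logistic and Poisson regression with arbitrary fixed covariates are covered.

(c) Let $C_1,C_2,\ldots$ be finite domains, and let $\mathcal X_i$ be the set of interpretations over $C_i$ that satisfy given evidence and hard constraints. Each first-order formula defines a feature, its number of true groundings. Then $\mathcal M$ can be the class of all MLNs over the signature, with $|M|$ the length of a prefix-free encoding of the formula list. The weights are not encoded.

*Example 2.* Consistent identifiability is defined in [14] for nested datasets, such as one growing structure. Suppose there are finitely many datasets of each size $n$, and that $D_n$ determines $D_{n-1}$. Suppose also that for all finitely supported $w$,
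$$P_w^{(n)}(D_n)=P_0^{(n)}(D_n)\,e^{w\cdot N(D_n)}/\mathcal Z_n(w),$$
and that $P_w^{(n-1)}$ is the marginal of $P_w^{(n)}$. We call this the *projective* case.

Put $X_n=N(D_n)-N(D_{n-1})$, with $N(D_0)=0$ and $\mathcal Z_0=1$. Summing over the extensions of $D_{n-1}$ gives
$$\mathbb E_0[e^{w\cdot X_n}\mid D_{n-1}]=\mathcal Z_n(w)/\mathcal Z_{n-1}(w).$$
This holds for all $w$, so the conditional law of $X_n$ does not depend on $D_{n-1}$. The increments $X_n$ are therefore independent, log-linear and sufficient, as observed in [22]. Thus Definition 1 also covers the projective case.

We measure errors by the squared Hellinger distance $h^2(P,Q)=1-\int\sqrt{pq}\in[0,1]$, and put
$$H_n^2(M,M')=\sum_{i=1}^n h^2(P_{i,M},P_{i,M'}).$$
The same notation is used when $M$ is replaced by a sequence $Q=(Q_i)$ of arbitrary distributions. The function $H_n$ satisfies the triangle inequality.

The next example shows that the likelihood is not an adequate score at this level of generality.

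*Example 3.* Let $\mathcal M=\{w=(v,z)\in\mathbb R^2\times\mathbb R:\ \|v\|\le z\le1\}$. Each odd-numbered observation consists of three independent coins whose log-odds are the coordinates of $w$. These alone allow consistent estimation of $w$.

The even-numbered spaces are defined recursively. Let $a$ bound the absolute log-likelihood ratio of $w$ against $0$, over all $w\in\mathcal M$ and all values of the first $i-1$ observations. Put $b=4a+4$ and $N=\lceil e^b\rceil$. Choose distinct unit vectors $e_1,\ldots,e_N\in\mathbb R^2$, and $\lambda$ with $\lambda(1-e_j\cdot e_l)\ge b$ for $j\ne l$. Let $\mathcal X_i=\{0,\ldots,N\}$, $\mu_i(0)=1$, $T_i(0)=0$, and for $j\ge1$
$$\mu_i(j)=1/N,\qquad w\cdot T_i(j)=bz-\lambda(z-v\cdot e_j).$$

Under $w=0$, some $j\ge1$ is observed with probability $1/2$. The likelihood ratio of this observation against $w=0$ is at least $\frac23e^b$ at $w=(e_j,1)$, and at most $2e^{b/2}$ whenever $z\le1/2$. Since $e^{b/2}/3>e^{2a}$, every maximum likelihood model for $D_i$ then has $z>1/2$. So maximum likelihood is inconsistent at $w=0$, and for even $n$ its error $H_n^2$ is of order $n$ with probability at least $1/2$.

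Following [1], we bound the influence of each observation.

**Definition 2.** *With $\kappa$ the absolute constant of Proposition 2, let*
$$\tau(M,M')=\sum_{i=1}^n\frac{\sqrt{p_{i,M'}(X_i)}-\sqrt{p_{i,M}(X_i)}}{\sqrt{p_{i,M'}(X_i)}+\sqrt{p_{i,M}(X_i)}},$$
$$\sigma(M,D_n)=-\kappa|M|-\sup_{M'\in\mathcal M}\big(\tau(M,M')-\kappa|M'|\big).$$
*A model is* learned *from $D_n$ if its score is within $1$ of $\sup_M\sigma(M,D_n)$.*

We have $\tau(M,M')=-\tau(M',M)$ and $-\infty<\sigma\le0$. In the terminology of [14], $-|M|$ is a bias feature. It cancels when all models have the same size.

## 3 A Universal Error Bound

We first note why a VC bound for the densities is not available.

*Example 4.* Take distinct unit vectors $e_J\in\mathbb R^2$ for $J\subseteq\{1,\ldots,n\}$, and $\gamma>0$ such that all their pairwise inner products are below $1-2\gamma$. Let $\mathcal X_i$ contain a point $0$ with mass $1$ and $T_i(0)=0$. For each $J\ni i$, add a point with mass $e^{-\lambda(1-\gamma)}$ and feature vector $\lambda e_J$. As $\lambda\to\infty$, $p_{i,e_J}(0)$ tends to $0$ if $i\in J$ and to $1$ otherwise. So two weights shatter $n$ observations.

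Below, $K,K_0,K_1,\ldots$ are absolute constants, and the value of $K$ may change between occurrences. The $\varepsilon_i$ are independent uniform signs, and $\mathcal R(A)=\mathbb E\sup_{a\in A}\sum_i\varepsilon_ia_i$ for bounded $A\subseteq\mathbb R^n$. We use five standard facts; see [8] for the first four. In (F1) and (F5), the $Y_i$ are independent and $u$ ranges over a countable set.

- **(F1) Symmetrization.** For uniformly bounded functions $g_{i,u}$,
$$\mathbb E\sup_u\sum_i\big(g_{i,u}(Y_i)-\mathbb Eg_{i,u}(Y_i)\big)\le2\,\mathbb E\sup_u\sum_i\varepsilon_ig_{i,u}(Y_i).$$
- **(F2) Contraction.** Applying a $\lambda$-Lipschitz function to every coordinate multiplies $\mathcal R(A)$ by at most $\lambda$.
- **(F3) Dudley's bound.** If $A$ consists of the indicator vectors of half-spaces on $m$ points of $\mathbb R^d$, then $\mathcal R(A)\le K\sqrt{dm}$.
- **(F4) Concentration.** If $\|a\|^2\le k$ on $A$ and $G=\sup_{a\in A}\sum_i\varepsilon_ia_i$, then $\log\mathbb Ee^{\lambda G}\le\lambda\,\mathbb EG+2\lambda^2k$ for $\lambda>0$.
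- **(F5) Talagrand's inequality** for non-identical distributions [17]. Let the $g_{i,u}(Y_i)$ be centered and bounded by $3$ in absolute value, with $\sum_i\operatorname{Var}g_{i,u}(Y_i)\le k$. Then $S=\sup_u\sum_ig_{i,u}(Y_i)$ satisfies $S\le2\,\mathbb ES+K(\sqrt{ks}+s)$ with probability at least $1-e^{-s}$.

Our functions will be continuous in $u\in\mathbb R^d$, so suprema can be restricted to countable dense subsets.

### 3.1 Eliminating the Partition Functions

Normalizing constants cancel when two observations from the same distribution are compared, as in pairwise likelihood methods [20]. We have only one observation per space, so we introduce the second one in the analysis. The point of the next lemma is that this can be done while keeping a negative drift of order $h^2$.

**Lemma 1.** *Let $P,P'$ be mutually absolutely continuous, $s=\sqrt{dP'/dP}$ and $h^2=h^2(P,P')$. For independent $X,X'\sim P$ put*
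$$y=\frac{s(X)-s(X')}{s(X)+s(X')},\qquad b=\mathbb E[y\mid X],\qquad W=b+\frac{b^2}{16}.$$
*Then $\operatorname{Var}W\le\mathbb Ey^2\le8h^2$, and for every value of $X$,*
$$\frac{s(X)-1}{s(X)+1}\le W-\mathbb EW-\frac{h^2}{32}.\tag{1}$$

*Proof.* Write $s=s(X)$, let $r$ be the left side of (1), and put
$$\alpha=\mathbb Es(X')=1-h^2,\qquad a=\frac{s-\alpha}{s+\alpha},\qquad m=\min(h^2,1/8).$$
The map $x\mapsto(s-x)/(s+x)$ is convex and decreasing on $(0,\infty)$. Hence $r\le a\le b$, by Jensen's inequality. Moreover,
$$a-r=\frac{2s\,h^2}{(s+\alpha)(s+1)}=\frac{h^2}2(1+a)(1-r)\ge\frac m2(1-a^2).$$
Since $x\mapsto x-\frac m2(1-x^2)$ is increasing on $[-1,1]$, it follows that
$$r\le b-\frac m2(1-b^2)\le W-\frac m2.\tag{2}$$

Let $r',b'$ denote $r,b$ evaluated at $X'$. We have $r=\tanh(\frac12\log s(X))$ and $y=\tanh(\frac12\log s(X)-\frac12\log s(X'))$, so $|y|\le|r|+|r'|$. Also $\mathbb Er^2\le\mathbb E(s-1)^2=2h^2$. Therefore $\mathbb Ey^2\le\min(1,8h^2)=8m$.

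By antisymmetry, $\mathbb Eb=0$ and $\mathbb E[y\mid X']=-b'$. This gives
$$0\le\mathbb E(y-b+b')^2=\mathbb Ey^2-2\,\mathbb Eb^2.$$
Hence $\mathbb EW=\mathbb Eb^2/16\le m/4$, and $\operatorname{Var}W\le(17/16)^2\,\mathbb Eb^2\le\mathbb Ey^2$. Now (2) yields $r\le W-\mathbb EW-m/4$, and $m\ge h^2/8$. ∎

If $P$ and $P'$ are log-linear with weights $w_0$ and $w_0+u$, then
$$y=\tanh\big(u\cdot(T(X)-T(X'))/4\big),\tag{3}$$
which contains no partition function.

### 3.2 Saturated Linear Functions

**Lemma 2.** *Let $z_1,\ldots,z_n\in\mathbb R^d$ and $k\ge d$, and let $U=\{u\in\mathbb R^d:\sum_i\tanh^2(u\cdot z_i)\le k\}$. Then*
$$\mathbb E\sup_{u\in U}\sum_{i=1}^n\varepsilon_i\tanh(u\cdot z_i)\le K_1\sqrt{dk}.$$

Each $u\in U$ saturates only $O(k)$ coordinates, but a union bound over their positions would introduce a dependence on $n$. We instead cover $U$ by random pieces, each of which has one fixed small set of exceptional coordinates. Sampling so as to miss a small set is the method of Clarkson and Shor [9]. Inequality (4) is the leverage score estimate of Cohen et al. [10].

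*Proof.* For $R\subseteq\{1,\ldots,n\}$ let $A_R=\sum_{j\in R}z_jz_j^\top$, and put
$$\ell_i(R)=\sup\{(v\cdot z_i)^2:\ v^\top A_Rv\le1\},\qquad a_i(R)=\min(1,\ell_i(R)).$$
Thus $\ell_i(R)=z_i^\top A_R^+z_i$ if $z_i$ is in the range of $A_R$, and $\ell_i(R)=\infty$ otherwise. Let $q=d/(2k)\le1/2$. A *random subset* of an index set contains each index independently with probability $q$.

*Step 1: leverage.* For $i\in R$ we have $\ell_i(R)\le1$, and $\sum_{i\in R}\ell_i(R)=\operatorname{rank}A_R\le d$. For $i\notin R$ we have $\ell_i(R\cup\{i\})=\ell_i(R)/(1+\ell_i(R))$, read as $1$ if $\ell_i(R)=\infty$. In both cases $a_i(R)\le2\ell_i(R\cup\{i\})$. So for a random subset $R$ of any index set $I$,
$$\mathbb E\sum_{i\in I}a_i(R)\le2\sum_{i\in I}\mathbb E\,\ell_i(R\cup\{i\})=\frac2q\,\mathbb E\sum_{i\in R}\ell_i(R)\le4k.\tag{4}$$

*Step 2: a random cover.* Call $R$ *good* if $\sum_{i=1}^na_i(R)\le18k$, and put $U_R=\{u\in U:u^\top A_Ru\le4d\}$. We claim that for every $u\in U$, a random subset $R$ of $\{1,\ldots,n\}$ satisfies
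$$\Pr(R\text{ is good and }u\in U_R)\ge e^{-3d}.\tag{5}$$

Let $S=\{i:|u\cdot z_i|>1\}$, and let $I$ be its complement. Since $\tanh^2x\ge\frac12\min(1,x^2)$,
$$\#S+\sum_{i\in I}(u\cdot z_i)^2\le2k.$$
The event $R\cap S=\emptyset$ has probability at least $(1-q)^{2k}\ge e^{-2d}$. Given this event, $R$ is a random subset of $I$, and $u^\top A_Ru$ has expectation at most $2kq=d$. By (4) and Markov's inequality, with conditional probability at least $1/2$ we have both $\sum_{i\in I}a_i(R)\le16k$ and $u^\top A_Ru\le4d$. The indices in $S$ add at most $2k$ to the first sum. This proves (5).

*Step 3: one piece.* Fix a good $R$, and let $G_R=\sup_{u\in U_R}\sum_i\varepsilon_i\tanh(u\cdot z_i)$. The set $J=\{i:a_i(R)=1\}$ has at most $18k$ elements. From $\tanh x=\int_{-1}^1\mathbf 1[\tanh x>c]\,dc-1$ and (F3),
$$\mathbb E\sup_{u\in\mathbb R^d}\sum_{i\in J}\varepsilon_i\tanh(u\cdot z_i)\le K\sqrt{dk}.$$
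The vector $\xi=\sum_{i\notin J}\varepsilon_iz_i$ lies in the range of $A_R$, and $\mathbb E\,\xi^\top A_R^+\xi=\sum_{i\notin J}a_i(R)\le18k$. By (F2) and Cauchy–Schwarz,
$$\mathbb E\sup_{u\in U_R}\sum_{i\notin J}\varepsilon_i\tanh(u\cdot z_i)\le\mathbb E\sup_{u\in U_R}u\cdot\xi\le\sqrt{4d\cdot18k}.$$
Together these give $\mathbb EG_R\le K\sqrt{dk}$.

*Step 4: all pieces.* Let $G$ be the supremum over $U$. By (5), for every choice of signs and every $\lambda>0$,
$$e^{\lambda G}\le e^{3d}\,\mathbb E_R\big[\mathbf 1[R\text{ good}]\,e^{\lambda G_R}\big].$$
Average over the signs, using Jensen's inequality on the left and (F4) on the right. This yields
$$\lambda\,\mathbb EG\le3d+\lambda K\sqrt{dk}+2\lambda^2k.$$
The choice $\lambda=\sqrt{d/k}$ completes the proof. ∎

### 3.3 The Error of the Learned Model

**Proposition 1.** *Fix $d$ features, and let the data be generated by the weights $w_0$. For $t>0$, with probability at least $1-e^{-t}$, all $w$ with finite partition functions satisfy*
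$$\tau(w_0,w)\le-\tfrac1{64}H_n^2(w_0,w)+K_0(d+t).$$

*Proof.* Let $(X_i')$ be an independent copy of the data, and put $z_i=(T_i(X_i)-T_i(X_i'))/4$. For $u\in\mathbb R^d$ define
$$y_i(u)=\tanh(u\cdot z_i),\qquad b_i(u)=\mathbb E[y_i(u)\mid X_i],\qquad W_i(u)=b_i(u)+\tfrac1{16}b_i(u)^2,$$
$$V(u)=\sum_i\mathbb Ey_i(u)^2,\qquad S(u)=\sum_i\big(W_i(u)-\mathbb EW_i(u)\big).$$
For $u=w-w_0$, Lemma 1 and (3) give
$$\tau(w_0,w)\le S(u)-\tfrac1{32}H_n^2(w_0,w),\qquad V(u)\le8H_n^2(w_0,w).\tag{6}$$
The bound $\operatorname{Var}W_i(u)\le\mathbb Ey_i(u)^2$ used only antisymmetry and $|y_i|\le1$, so it holds for every $u$.

Fix $k\ge d$, and let the following suprema range over $\{u:V(u)\le k\}$:
$$S_k=\sup S(u),\qquad\Gamma=\mathbb E\sup\sum_i\varepsilon_iy_i(u),\qquad\hat k=\sup\sum_iy_i(u)^2.$$
By (F1) and (F2), $\mathbb E\hat k\le k+4\Gamma$. Apply Lemma 2 conditionally on the $z_i$, with $\hat k+d$ in place of $k$. This gives
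$$\Gamma\le K_1\,\mathbb E\sqrt{d(\hat k+d)}\le K_1\sqrt{d(2k+4\Gamma)},$$
and hence $\Gamma\le K\sqrt{dk}$.

The map $b\mapsto b+b^2/16$ is $\frac98$-Lipschitz on $[-1,1]$. So (F1), (F2) and Jensen's inequality give $\mathbb ES_k\le\frac94\Gamma$. By (F5), with probability at least $1-e^{-s}$,
$$S_k\le K\big(\sqrt{k(d+s)}+s\big).$$

Use this with $k_j=2^j(d+t)$ and $s_j=t+j$ for all $j\ge1$. The total failure probability is at most $e^{-t}$. Since $d+s_j\le2j(d+t)$, outside the failure event we have for all $j$
$$S_{k_j}\le K\big(\sqrt{2j\,2^j}+2j\big)(d+t)\le k_j/1024+K_2(d+t).$$
Given $u$, take the least $j\ge1$ with $V(u)\le k_j$. Then $k_j\le2V(u)+2(d+t)$, so $S(u)\le V(u)/512+K_0(d+t)$. Substitution in (6) proves the claim. ∎

We next allow several feature sets, and data that need not come from any model in the class.

**Proposition 2.** *There is an absolute constant $\kappa$ with the following property. Let $\mathcal M$ be a log-linear class, let $X_i\sim Q_i$ be independent, and let $M_0\in\mathcal M$ and $\eta=H_n^2(Q,M_0)$. For $t>0$, with probability at least $1-e^{-t}$, all $M\in\mathcal M$ satisfy*
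$$\tau(M_0,M)\le-\tfrac1{64}H_n^2(M_0,M)+\kappa\,(|M_0|+|M|+\eta+t).$$

*Proof.* Let $M_0=(F_0,w_0)$, and suppose first that $Q_i=P_{i,M_0}$. For every feature set $F$, apply Proposition 1 to $F\cup F_0$ with $t+L(F)$ in place of $t$. Outside an event $\Omega_t$ of probability at most $e^{-t}$, all $M$ satisfy
$$\tau(M_0,M)\le-\tfrac1{64}H_n^2(M_0,M)+K_0(|M_0|+2|M|+t).\tag{7}$$

In general, let $p_i,q_i$ be densities of $P_{i,M_0},Q_i$ with respect to a common measure, and let $h_i^2$ be their squared Hellinger distance. On $B_i=\{q_i>4p_i\}$ we have $p_i\le q_i/4\le(\sqrt{q_i}-\sqrt{p_i})^2$. Hence $Q_i(B_i)\le8h_i^2$.

Whenever $X_i\in B_i$, replace it by a fresh draw from $p_i$. The modified observation has density $\tilde q_i=q_i\mathbf 1_{B_i^c}+Q_i(B_i)p_i$, and
$$\int\frac{\tilde q_i^2}{p_i}-1=\operatorname{Var}_{p_i}\Big(\frac{q_i}{p_i}\mathbf 1_{B_i^c}\Big)\le\int_{B_i^c}\frac{(q_i-p_i)^2}{p_i}+\int_{B_i}p_i\le18h_i^2.$$
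Put $t'=18\eta+2t+2$. By Cauchy–Schwarz, the modified data lies in $\Omega_{t'}$ with probability at most $(e^{-t'}e^{18\eta})^{1/2}=e^{-t-1}$.

The number $N$ of replacements satisfies $\mathbb Ee^N\le e^{8(e-1)\eta}\le e^{14\eta}$. So $N\le14\eta+t+1$ except with probability $e^{-t-1}$. Each replacement changes $\tau$ by at most $2$. The claim now follows from (7), with $\kappa=18K_0+28$. ∎

**Theorem 1.** *There is an absolute constant $K$ with the following property. Let $\mathcal M$ be a log-linear class, let $X_1,\ldots,X_n$ be independent with arbitrary distributions $Q_i$, and let $M_0\in\mathcal M$ and $t>0$. With probability at least $1-e^{-t}$, every learned model $\hat M$ satisfies*
$$H_n^2(Q,\hat M)\le K\big(H_n^2(Q,M_0)+|M_0|+t\big).$$
*In particular, if the class has $d$ weights and the data is generated by $M_0$, then $H_n^2(M_0,\hat M)\le K(d+t)$.*

*Proof.* Put $\eta=H_n^2(Q,M_0)$ and $\beta=\kappa(|M_0|+\eta+t)$. On the event of Proposition 2,
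$$\sigma(M_0,D_n)\ge-\kappa|M_0|-\beta\ge-2\beta.\tag{8}$$
Taking $M'=M_0$ in Definition 2 shows that, for all $M$,
$$\sigma(M,D_n)\le\tau(M_0,M)-\kappa|M|+\kappa|M_0|\le2\beta-\tfrac1{64}H_n^2(M_0,M).\tag{9}$$
A learned model therefore has $H_n^2(M_0,\hat M)\le64(4\beta+1)$. Finally, $H_n^2(Q,\hat M)\le2\eta+2H_n^2(M_0,\hat M)$. ∎

For i.i.d. data from a $d$-dimensional exponential family, the theorem gives $h^2\le K(d+t)/n$. This order cannot be improved, since $d/n$ is the classical minimax rate for the Gaussian location family when $n\ge d$.

For the class of all MLNs, the total error is of the order of the length of the true formulas, whatever the weights and domains are. The error is measured on the domains that were observed. We now determine what follows for other queries.

## 4 Consistent Identifiability

In this section all $\mathcal X_i$ are finite. We view $\mathcal M$ as a subspace of the disjoint union of the spaces $\mathbb R^F$. We assume it is $\sigma$-compact, that is, a countable union of compact sets. The class of all MLNs has this property.

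**Definition 3** (after [14]). *A set $\Phi$ of queries $\phi:\mathcal M\to\{0,1\}$ is* consistently identifiable *if there is a score function, attaining its maximum for every dataset, with the following property. For all $M\in\mathcal M$ and $\phi\in\Phi$, the probability under $M$ that every maximizer for $D_n$ agrees with $M$ on $\phi$ tends to $1$.*

Any map from datasets to models can be represented by a $0/1$-valued score.

Write $M\sim M'$ if $\sup_nH_n^2(M,M')<\infty$, and let $[M]$ be the equivalence class of $M$. This is Kakutani's criterion for the equivalence of product measures [16]. If we extend the weights by zeros to a common feature set, it reads
$$\sum_{i=1}^\infty\left(1-\frac{Z_i\big((w+w')/2\big)}{\sqrt{Z_i(w)Z_i(w')}}\right)<\infty.$$

**Theorem 2.** *Let $\mathcal M$ be a $\sigma$-compact log-linear class with independent observations from finite spaces. A countable set $\Phi$ of Boolean queries is consistently identifiable if and only if every $\phi\in\Phi$ satisfies:*

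*(i) $\phi(M)=\phi(M')$ whenever $M\sim M'$;*

*(ii) the sets $\{\phi=0\}$ and $\{\phi=1\}$ are $\sigma$-compact.*

*If only (ii) is assumed, there is still a single learner that, for every $M$ and every $\phi\in\Phi$ that is constant on $[M]$, agrees with $M$ on $\phi$ with probability tending to $1$.*

*Proof. Necessity.* Let $g_n(M)$ be the probability under $M$ that all maximizers satisfy $\phi=1$. The functions $g_n$ are continuous and converge pointwise to $\phi$. Hence
$$\{\phi=1\}=\bigcup_m\bigcap_{n\ge m}\{g_n\ge1/2\},$$
and similarly for $\{\phi=0\}$. Closed subsets of $\mathcal M$ are $\sigma$-compact, which gives (ii).

If $\phi(M)\ne\phi(M')$, then the total variation distance between the two laws of $D_n$ tends to $1$. Their affinity $\prod_{i\le n}(1-h^2(P_{i,M},P_{i,M'}))$ therefore tends to $0$. Every factor is positive, so $H_n^2(M,M')\to\infty$. This gives (i).

*Sufficiency.* It is enough to prove the last assertion. For a nonempty compact set $\mathcal K\subseteq\mathcal M$, let
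$$v_n(\mathcal K)=\sup_{M'\in\mathcal K}\sigma(M',D_n)\le0.$$
When the data is generated by $M$, the following dichotomy holds.

(a) If $\mathcal K$ meets $[M]$, then $v_n(\mathcal K)$ is bounded in probability. This is (8) with $M_0\in\mathcal K\cap[M]$, for which $\eta$ is bounded in $n$.

(b) Otherwise $v_n(\mathcal K)\to-\infty$ in probability. Indeed, the continuous functions $H_n^2(M,\cdot)$ increase to infinity pointwise on $\mathcal K$, and by compactness they do so uniformly. Now apply (9) with $M_0=M$.

Enumerate $\Phi$ as $\phi_1,\phi_2,\ldots$, with repetitions if necessary. By (ii) there is a tree of sets $\mathcal K_s$, indexed by finite sequences $s$ of positive integers, with these properties:

- The root is $\mathcal M$, and all other sets are nonempty and compact.
- $\mathcal K_s=\bigcup_{a\ge1}\mathcal K_{sa}$, with repetitions allowed.
- $\phi_j$ is constant on every set of depth $j$.

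Given $D_n$, the learner starts at the root. From $s$ it moves to the child $sa$ that maximizes $v_n(\mathcal K_{sa})-a$, choosing the least $a$ in case of ties. The maximum exists because $v_n\le0$. After $n$ moves it outputs a fixed element of the set it has reached.

We claim that for all $j$ and $\epsilon>0$ there is a finite set $\mathcal S_j$ of nodes of depth $j$, each meeting $[M]$, such that for all large $n$ the learner passes through $\mathcal S_j$ with probability at least $1-\epsilon$.

For $j=0$ this is trivial. For the induction step, take $\mathcal S_j$ for $\epsilon/3$. Each $s\in\mathcal S_j$ has a child $sa^*$ that meets $[M]$. By (a) there is a number $c$ such that, for each $n$, with probability at least $1-\epsilon/3$ all these finitely many children satisfy $v_n(\mathcal K_{sa^*})-a^*\ge-c$. On that event, the child $sa$ chosen from any $s\in\mathcal S_j$ has $a\le c$ and $v_n(\mathcal K_{sa})\ge-c$. By (b), with probability tending to $1$, none of the finitely many children with $a\le c$ that miss $[M]$ satisfies the latter inequality. So we can let $\mathcal S_{j+1}$ consist of the children with $a\le c$ that meet $[M]$.

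Consequently, with probability tending to $1$, the output agrees on $\phi_1,\ldots,\phi_j$ with some member of $[M]$. ∎

Step (a) is where it matters that our bounds do not grow with $n$. The theorem also holds in the projective case of Example 2, because the increments are sufficient.

For i.i.d. data, topological conditions like (ii) go back to Dembo and Peres [12]; see [7] for a recent general form. The new part is that the pairwise condition (i) suffices when the distributions vary with $i$. Outside log-linear classes this fails.

*Example 5.* Let one model be a fair coin. For each $\omega\in\{0,1\}^{\mathbb N}$, add a model whose $i$-th toss equals $\omega_i$ with probability $3/4$. Both groups of models are compact, and each added model is at infinite distance from the fair coin. But the uniform mixture of the added models is the fair coin. By dominated convergence, no learner consistently decides which group is correct.

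For MLNs, every query $P_M(\alpha\mid C)\in I$ satisfies (ii), where $\alpha$ is a sentence, $C$ a finite domain and $I$ an interval. There are countably many such queries with rational endpoints. For any given sequence of training domains, one learner therefore answers in the limit all of them that are constant on $[M]$.

*Example 6.* Consider the transfer query $P_M(a(c_1)\mid\{c_1\})>1/2$ from [14]. Let the class consist of the formulas $a(X)$ and $a(X)\wedge X\ne Y$, with real weights $w_1,w_2$. On a domain of size $m$ the atoms are independent with log-odds $w_1+(m-1)w_2$. The query thus asks whether $w_1>0$. If the training domains have sizes $m_i\to\infty$, it is consistently identifiable exactly when
$$\sum_ie^{-cm_i}=\infty\quad\text{for every }c>0.$$

If the sum converges for some $c$, take $w_2=-c-1$ and $w_1=\pm1$. Under either model, some atom is true with probability $O(e^{-cm})$, so the two models are equivalent and (i) fails. Conversely, for distinct weight vectors and large $m$, the log-odds are $O(m)$ in absolute value and differ by at least a fixed amount. Hence $h^2\ge e^{-cm}$ for some $c$, and divergence of all the sums gives (i). So transfer is possible for $m_i\approx\sqrt{\log i}$, and impossible under any bias for $m_i\approx\log i$.

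## 5 Learning from a Single Structure

We now observe one structure $x=(x_e)_{e\in\mathcal A}$, consisting of finitely many finite-valued variables, with distribution
$$P_w(x)\propto\mu(x)e^{w\cdot T(x)},\qquad w\in\Theta\subseteq\mathbb R^d.$$
We do not assume projectivity.

Suppose $\mathcal A$ is partitioned into $\chi$ classes such that, under every $P_w$, the variables of one class are conditionally independent given the other classes. Any proper coloring of the ground Markov network gives such a partition; these are Besag's coding sets [5]. Let $P_{e,w}^x$ be the conditional law of variable $e$ given the remaining coordinates of $x$. Define $\tau$ and $\sigma$ as in Definition 2, with these conditional laws in place of the $P_{i,M}$.

**Theorem 3.** *In this setting, let $x\sim P_{w_0}$ with $w_0\in\Theta$, and let $t>0$. With probability at least $1-e^{-t}$, every learned $\hat w$ satisfies*
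$$\sum_{e\in\mathcal A}h^2(P_{e,w_0}^x,P_{e,\hat w}^x)\le K\chi\,(d+t),$$
*where $K$ is an absolute constant.*

*Proof.* Write $H^2(w)$ for the left side with $w$ in place of $\hat w$. Let $\tau_c$ and $H_c^2$ be the contributions of class $c$, and put
$$Y_c=\sup_{w\in\Theta}\big(\tau_c(w_0,w)+H_c^2(w)/64\big).$$

Condition on the variables outside class $c$, and fix a completion $x^0$ of positive probability. The variables of class $c$ are now independent. Variable $e$ has law $P^x_{e,w}=P^{x^0}_{e,w}$, which is log-linear in $w$. Proposition 1 gives $\Pr(Y_c>K_0(d+s))\le e^{-s}$ for all $s>0$. Hence
$$\mathbb E\exp\big((Y_c/K_0-d)/2\big)\le2.$$

By convexity, the same bound holds for the average of the $Y_c$. So, except with probability $2e^{-t-1}\le e^{-t}$, we have $\sum_cY_c\le\beta:=K_0\chi(d+2t+2)$. On this event, $\sigma(w_0,x)\ge-\beta$, and $\sigma(w,x)\le\tau(w_0,w)\le\beta-H^2(w)/64$ for all $w$. Thus $H^2(\hat w)\le64(2\beta+1)$. ∎

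Earlier guarantees for learning from one network assume weak dependence or bounded interactions [24, 11], and bound errors in the parameters. Theorem 3 bounds the errors of the conditional laws at the observed structure, and allows interactions of any strength. The product $\chi d$ cannot be improved in general.

*Example 7.* Let $\chi=2m+1$. Take $d$ groups of $\chi$ Boolean atoms, with the hard constraint that each group has $m$ or $m+1$ true atoms. Feature $j$ counts the true atoms of group $j$, and $\Theta=\{0,1\}^d$. Each class contains one atom from each group.

The only information about $w_j$ is the count in group $j$, which is one coin toss with log-odds $w_j$. For uniformly random $w$, any learner therefore gets $w_j$ wrong with probability above $1/3$. In every configuration, $m+1$ atoms of the group have that same coin as their conditional law. So the expected error is $\Omega(\chi d)$.

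For dense ground networks $\chi$ is large, and Theorem 3 may be uninformative. A weaker statement, averaged over the weights, needs no coloring. It bears on the question in [14] of whether a bias can rescue transfer where likelihood fails. Analyzing a non-Bayesian estimator through a prior is a device used for least squares by Sternby [23].

**Proposition 3.** *Let $\Theta$ be compact and convex with nonempty interior, let $g:\Theta\to\mathbb R$ be continuous, and let $\epsilon>0$. Choose $\delta\in(0,1]$ such that $g$ varies by at most $\epsilon$ over distances up to $\delta\operatorname{diam}\Theta$. Draw $w$ uniformly from $\Theta$, and $x$ from $P_w$. For every maximum likelihood estimator $\hat w$ and every estimator $\hat g$,*
$$\Pr\big(|g(\hat w)-g(w)|>3\epsilon\big)\le(1+\delta^{-d})\,\Pr\big(|\hat g(x)-g(w)|>\epsilon\big).$$

*Proof.* The likelihood is log-concave, so its value at $\hat w+\delta(v-\hat w)$ is at least its value at $v$, for all $v\in\Theta$. Hence the set $\hat w+\delta(\Theta-\hat w)$ has posterior probability at least $\delta^d$. If $|\hat g(x)-g(\hat w)|>2\epsilon$, then $\hat g(x)$ errs by more than $\epsilon$ on this whole set. It follows that
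$$\Pr\big(|\hat g(x)-g(\hat w)|>2\epsilon\big)\le\delta^{-d}\,\Pr\big(|\hat g(x)-g(w)|>\epsilon\big).$$
The triangle inequality completes the proof. ∎

The factor does not depend on the domain. So for fixed formulas and weights in such a set $\Theta$, if any learner estimates a continuous query consistently, then the error probability of maximum likelihood, averaged over the weights, also tends to zero. Example 3 shows that the averaging is necessary.

## 6 Conclusion

For independent observations, the number of weights alone bounds the statistical cost of learning a log-linear model. One score attains the optimal order for all features, weights and domains, and it tolerates misspecification and unknown structure. Over finite observation spaces and $\sigma$-compact classes, this reduces consistent identifiability to a pairwise condition on partition functions, together with a topological condition that ordinary probability queries satisfy.

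The results have three limitations. The score is a max-min criterion that involves partition functions, and we do not know when it can be optimized efficiently. Hidden variables generally destroy log-linearity and are not covered. For a single non-projective structure, we have an error bound and an average-case comparison, but no characterization of the identifiable queries.
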